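# ON THE ASYMPTOTIC OPTIMALITY OF GREEDY INDEX HEURISTICS FOR FULLY HETEROGENEOUS MULTI-ACTION RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hodge and Glazebrook proved that the greedy index heuristic is asymptotically optimal for $n$ identical indexable multi-action restless bandits whose fluid equation has a global attractor. We extend their theorem to populations in which every bandit may be different, assuming common finite state and action sets, bounded parameters and uniform irreducibility. The attractor condition is now imposed on an equation in an $L^1$ space. If the population's equation is exponentially attracting, uniformly in $n$, then the total loss of reward is $O(\sqrt n)$. It is $O(1)$ if, in addition, the indices near the critical charge have spacings $O(1/n)$. We verify exponential attraction for small perturbations of a non-degenerate identical population with a global attractor. We also verify it for populations in which present resource substitutes for future resource and marginal resource use is uniformly positive. Finally, we give a counterexample to the published claim that indexability suffices for three-state multi-action bandits.

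*Keywords:* index heuristic; asymptotic optimality; multi-action restless bandit; heterogeneous population

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J28; 93E20

## 1. Introduction

Gittins [4] showed that an index policy is optimal for allocating discounted effort among projects which evolve only while they receive it. Whittle [18] allowed unattended projects to evolve too. His *restless bandits* are PSPACE-hard [13], but a Lagrangian relaxation still produces indices. He conjectured that the resulting heuristic is asymptotically optimal as the number $n$ of bandits and the resource grow in proportion.

Weber and Weiss [16] proved the conjecture for identical bandits whose fluid equation has a global attractor, and disproved it in general. They later verified the attractor condition for three states [17]. Glazebrook et al. [5] developed a greedy index heuristic for bandits which can receive several units of resource. Hodge and Glazebrook [7, Theorem 3] showed that, for identical bandits with a global attractor, this heuristic loses $o(n)$ in total reward rate. They indicated an extension to finitely many types, and asserted in their Theorem 4 that three-state indexable bandits always have a global attractor. (We follow the numbering of their manuscript of August 2014.)

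Much has been added since. Verloop [15] treated priority policies for finitely many types without indexability. Gast et al. [3] obtained an exponentially small loss for Whittle's policy with identical bandits, under non-degeneracy and a stable global attractor. Hong et al. [8, 9] removed the attractor condition by using other policies. Recently Hong et al. [10] obtained an $O(1)$ total loss for identical multi-action bandits with several constraints, under non-degeneracy and local stability.

Less is known when all $n$ bandits differ. In discrete time, Zhang et al. [19] construct a policy with total loss $O(\sqrt n)$, and Narasimha and Gast [11] analyse model predictive control. These policies need no attractor condition, but they are not the index heuristic. We know of no extension of the theorems of [7, 16] to fully heterogeneous populations. Nor do we know of a published average-reward bound of smaller order than $\sqrt n$ for such populations. One obstacle is that the proportions of bandits in each state no longer form a Markov process. Another is that each bandit reacts discontinuously to a threshold determined by all the others.

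The goal of this paper is to provide the extension, together with conditions under which the unmodified heuristic has a *bounded* total loss. Section 2 describes the model and its fluid equation. Section 3 proves the main theorem. Section 4 recovers Theorem 3 of [7], for integer resource levels, and verifies our stronger stability condition for two classes of heterogeneous populations. It ends with two examples. The first is a queueing model in which every hypothesis can be proved. The second shows that Theorem 4 of [7] is false as stated. Section 5 concludes.

## 2. The model and key ideas

Each of $n$ bandits evolves in continuous time on $\{1,\dots,k\}$, $k\ge2$, with actions $\{0,\dots,A\}$. Action $a$ uses $a$ units of resource. Under it, bandit $l$ moves from $i$ to $i'$ at rate $\lambda^l_{ii'}(a)$ and earns reward at rate $g_l(i,a)$. Given the actions, the bandits move independently. Exactly $n\beta_n$ units must be used at all times, where $n\beta_n$ is an integer. We write $R_{opt}$ for the greatest long-run average total reward.

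A *policy* for one bandit is a map $\sigma$ from states to actions, which we also regard as a column vector. Its generator is $Q_\sigma$, and $P_\sigma=\mathrm{Id}+Q_\sigma$. Distributions are row vectors. We make the following standing assumptions.

- Rewards satisfy $|g_l|\le G$. The total rate out of a state is uniformly bounded, and we choose the time unit to make it at most $1/2$.
- Under every policy, the transitions of rate at least $\varepsilon>0$ form a strongly connected graph.
- All resource levels $\beta_n,\beta$ lie in $[\beta_0,A-\beta_0]$, where $\beta_0>0$.

The second is a uniform version of the irreducibility assumed in [7]. Positive constants $C,c$ may change from line to line. They depend only on $k,A,G,\varepsilon,\beta_0$ and the data named in the relevant hypotheses, and never on $n$.

Any product of $k-1$ matrices $P_\sigma$ has all entries at least $\varepsilon^{k-1}$, since the set of states reached grows at each step until it is everything. Hence, for $x$ with entries summing to zero,

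$$|xP_{\sigma_1}\cdots P_{\sigma_m}|_1\le Ce^{-cm}|x|_1,\qquad \operatorname{osc}(P_{\sigma_1}\cdots P_{\sigma_m}f)\le Ce^{-cm}\operatorname{osc}f, \tag{1}$$

where $\operatorname{osc}f=\max f-\min f$. Under a policy which varies measurably with time, the transition matrix over an interval is the expected product of the $P_\sigma$ at the points of a unit-rate Poisson process. Over an interval of length $t$ it therefore satisfies (1) with factor $Ce^{-\gamma t}$, for a constant $\gamma>0$. For $t\ge1$ its entries are at least a constant $p_0>0$. In particular, all stationary probabilities are at least $p_0$.

Let $r_l(\sigma)$ and $d_l(\sigma)$ be the long-run reward and resource rates of bandit $l$. Its *$W$-charge problem* has value $r_l^W=\max_\sigma\{r_l(\sigma)-Wd_l(\sigma)\}$.

**Definition 1.** Bandit $l$ is *indexable* if there are numbers $I_l(i,1)\ge\dots\ge I_l(i,A)$ such that $\sigma$ solves the $W$-charge problem whenever $I_l(i,\sigma(i)+1)\le W\le I_l(i,\sigma(i))$ for every $i$. Here $I_l(i,0)=\infty$ and $I_l(i,A+1)=-\infty$.

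The definition in [7] implies this one. Indeed, optimality persists under limits in $W$, and by irreducibility it can be checked state by state in the optimality equation. All our bandits are assumed indexable.

Put $\kappa=kA$ and $N=\kappa n$. Call each triple $(l,i,a)$ with $a\ge1$ a *unit*. List the units in decreasing order of index, and write the listed indices as $I_1\ge\dots\ge I_N$. Ties are broken in any fixed way which puts $(l,i,a)$ before $(l,i,a+1)$. Let $\sigma_l^j(i)$ be the number of units $(l,i,\cdot)$ among the first $j$.

In system state $(X_1,\dots,X_n)$, the *greedy index heuristic* gives bandit $l$ the action $\sigma_l^J(X_l)$, where

$$J=\min\Big\{j:\sum_l\sigma_l^j(X_l)=n\beta_n\Big\}.$$

We write $R_{ind}$ for its long-run average reward from any initial state. This is the mean reward under some stationary distribution of a finite chain. We may therefore take the process to be stationary and defined for all $t\in\mathbb R$.

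If unit $j$ belongs to bandit $l$, put $b_j=d_l(\sigma_l^j)-d_l(\sigma_l^{j-1})$. Both policies are optimal at charge $I_j$, so the corresponding increment of $r_l$ is $I_jb_j$.

Let $j^*$ be the least $j$ with $\sum_ld_l(\sigma_l^j)\ge n\beta_n$, and call $W^*=I_{j^*}$ the *critical charge*. Randomizing between positions $j^*-1$ and $j^*$ solves the relaxed problem, in which only the time-average resource is constrained. Thus

$$R_{ind}\le R_{opt}\le R_{rel}=\sum_lr_l^{W^*}+W^*n\beta_n. \tag{2}$$

Our first key idea is to describe a bandit by its rates and its positions in the list. A *type* is a pair $\theta=(\lambda,\rho)$, where $\lambda$ satisfies the standing assumptions and the *ranks* $\rho(i,a)\in[0,1]$ are nondecreasing in $a$. The types form a compact set. For $v\in[0,1]$ let

$$\sigma_\theta^v(i)=\#\{a:\rho(i,a)\le v\},$$

and let $Q_\theta^v$, $P_\theta^v$ and $\pi_\theta^v$ be the associated matrices and stationary distribution.

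Let $\mathcal M$ be the set of probability measures $\mu$ on types with $\sum_{i,a}\mu(\rho(i,a)\le v)=\kappa v$ for all $v$. It is weakly compact, and each $\mu\in\mathcal M$ satisfies

$$\int|\sigma_\theta^v-\sigma_\theta^w|_1\,d\mu=\kappa|v-w|. \tag{3}$$

Our population defines a measure $\mu_n\in\mathcal M$ as follows. Choose a bandit uniformly, choose $U$ uniformly in $[0,1)$, and give each of the bandit's units the rank $(j-U)/N$, where $j$ is its position. At level $v=j/N$, a type obtained from bandit $l$ uses exactly $\sigma_l^j$.

Fix $\mu\in\mathcal M$. A *profile* is a measurable family $p=(p_\theta)$ of distributions, and we use the norm $\|p\|=\int|p_\theta|_1d\mu$. The demand $D_\mu(p,v)=\int p_\theta\sigma_\theta^v\,d\mu$ rises continuously from $0$ to $A$ as $v$ runs over $[0,1]$. The *fluid equation* is

$$\dot p_\theta(t)=p_\theta(t)Q_\theta^{v(t)},\qquad D_\mu(p(t),v(t))=\beta, \tag{4}$$

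where we take the least such $v(t)$.

Rows of generators have norm at most one, and $\sigma_\theta^v$ is monotone in $v$. So $\|pQ^v-pQ^w\|\le2|D_\mu(p,v)-D_\mu(p,w)|$, and for any two profiles

$$\|pQ^v-p'Q^w\|\le2|D_\mu(p,v)-D_\mu(p',w)|+(2A+1)\|p-p'\|. \tag{5}$$

The vector field in (4) is therefore Lipschitz. Picard iteration of $p(t)=e^{-t}p(0)+\int_0^te^{-(t-s)}p(s)P^{v(s)}ds$ gives a unique semiflow $\Phi_t$ on profiles, with Lipschitz constant at most $e^{Ct}$. If all entries of $p'$ are at least $p_0$, then (3) also gives

$$\kappa p_0|v-w|\le|D_\mu(p,v)-D_\mu(p',w)|+A\|p-p'\|. \tag{6}$$

The equilibria of (4) are the profiles $\pi^{v}$ with $B(v):=D_\mu(\pi^v,v)=\beta$. At least one exists, since $B$ is Lipschitz by (3), $B(0)=0$ and $B(1)=A$.

**Definition 2.** The measure $\mu$ is *attracting at $\beta$* if there is an equilibrium $\pi=\pi^{v^*}$ such that $\Phi_tp\to\pi$ for every profile $p$. It is *exponentially attracting with half-life $T$* if, moreover, $\|\Phi_Tp-\pi\|\le\frac12\|p-\pi\|$ for every $p$.

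Finally, we need to compare two measures. For a sequence $\mathbf w=(w_0,w_1,\dots)$ in $[0,1]$, put

$$q_\theta(\mathbf w)=\lim_{m\to\infty}xP_\theta^{w_m}\cdots P_\theta^{w_1},\qquad \Delta(\mu,\mu')=\sup_{\mathbf w}\Big|\int q_\theta(\mathbf w)\sigma_\theta^{w_0}\,d(\mu-\mu')\Big|.$$

By (1), the limit exists uniformly and does not depend on the distribution $x$.

## 3. Results

Write $\omega_j=\min\{1,|I_j-W^*|\}$.

**Theorem 1.** *Consider indexable populations satisfying the standing assumptions.*

*(a) Suppose that $\mu_n\to\mu$ weakly, that $\beta_n\to\beta$, and that $\mu$ is attracting at $\beta$. Then $R_{rel}-R_{ind}=o(n)$.*

*(b) Let $\mu\in\mathcal M$ be exponentially attracting at $\beta$ with half-life $T$. For a population of any size $n$, put $s_n=n^{-1/2}+\Delta(\mu_n,\mu)+|\beta_n-\beta|$. Then*

$$R_{rel}-R_{ind}\le C\sum_{j=1}^N\omega_j\exp\Big(-\frac{c\,(j-j^*)^2}{n^2s_n^2}\Big), \tag{7}$$

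*where $C$ and $c$ depend on $\mu$ only through $T$.*

By (2), these are also bounds on $R_{opt}-R_{ind}$. Summing (7) gives the following.

**Corollary 1.** *In Theorem 1(b), suppose that $s_n\le C_0n^{-1/2}$, as holds when $\mu=\mu_n$ and $\beta=\beta_n$. Then $R_{rel}-R_{ind}$ is at most*

*(i) $C\sqrt n$ in every case;*

*(ii) $C$, if $\omega_j\le C_0(|j-j^*|+\sqrt n)/n$ for all $j$;*

*(iii) $Ce^{-cn}$, if $I_j=W^*$ whenever $|j-j^*|\le n/C_0$.*

The proof of Theorem 1 uses four lemmas. The first applies the usual Lagrangian accounting of lost reward to reduce the problem to the fluctuations of $J$.

**Lemma 1.** $R_{rel}-R_{ind}\le C\sum_j\omega_j\,\mathbb P(|J-j^*|\ge|j-j^*|)$.

*Proof.* Let $h_l$ solve the optimality equation of bandit $l$ at charge $W^*$, and put

$$\ell_l(i,a)=r_l^{W^*}-g_l(i,a)+W^*a-\sum_{i'\ne i}\lambda^l_{ii'}(a)\big(h_l(i')-h_l(i)\big)\ge0.$$

The last sum has mean zero in stationarity, so

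$$R_{rel}-R_{ind}=\mathbb E\sum_l\ell_l\big(X_l,\sigma_l^J(X_l)\big). \tag{8}$$

For a fixed policy $\sigma$, the mean of $\ell_l(i,\sigma(i))$ under its own stationary distribution is

$$(r_l-W^*d_l)(\sigma_l^{j^*})-(r_l-W^*d_l)(\sigma).$$

Each value $\ell_l(i,\sigma(i))$ is at most $p_0^{-1}$ times this mean. Telescoping along the list, the sum in (8) is at most $p_0^{-1}\sum|(I_j-W^*)b_j|$, taken over $j$ between $j^*$ and $J$.

Each term is at most $A|I_j-W^*|$. It is also at most $2G+A|W^*|$, because $I_jb_j$ is an increment of reward. Finally, (2) and the bounds $R_{rel}\le nG$ and $r_l^W\ge-G+\max(0,-WA)$ give $|W^*|\le2G/\beta_0$. Each term is therefore at most $C\omega_j$. ∎

**Lemma 2.** *For $\mu\in\mathcal M$, the closed convex hull $\mathcal C$ of the profiles $q(\mathbf w)$ is compact in $L^1(\mu)$. If $\mu_n\to\mu$ weakly, then $\Delta(\mu_n,\mu)\to0$.*

*Proof.* By (1) and (3), for every $m$ and every measure in $\mathcal M$,

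$$\|q(\mathbf w)-q(\mathbf w')\|\le2\kappa\sum_{r\le m}|w_r-w_r'|+Ce^{-cm}.$$

So $q$ is continuous on the compact space of sequences. Its range is compact, and hence so is $\mathcal C$.

The same estimate and (3) show that the functions $\mathbf w\mapsto\int q_\theta(\mathbf w)\sigma_\theta^{w_0}d\mu_n$ are equicontinuous. For fixed $\mathbf w$, the integrand is continuous in $\theta$ except where some rank equals some $w_r$, which is a $\mu$-null set. The functions therefore converge pointwise, and hence uniformly. ∎

We use the norm $\|Z\|_\psi=\inf\{a>0:\mathbb Ee^{Z^2/a^2}\le2\}$, with the following standard properties [14, §2.2].

- $\mathbb P(|Z|\ge y)\le2\exp(-y^2/\|Z\|_\psi^2)$.
- If $\mathbb Ee^{xZ}\le e^{a^2x^2}$ for all real $x$, then $\|Z\|_\psi\le Ca$.
- $\|\max_{r\le M}|Z_r|\|_\psi\le C\sqrt{\log(1+M)}\max_r\|Z_r\|_\psi$.

The next lemma is an instance of classical chaining.

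**Lemma 3.** *Let $Z(w)$, $w\in\{0,\dots,N\}^{m+1}$, satisfy $Z(0)=0$ and $\|Z(w)-Z(w')\|_\psi\le a|w-w'|_1^{1/2}$. Then $\|\max_w|Z(w)|\|_\psi\le Ca(m+1)\sqrt N$.*

*Proof.* Take $L$ with $2^{L-1}\le N<2^L$. Let $w^{(r)}$ be $w$ with its coordinates rounded down to multiples of $2^r$, so that $w^{(0)}=w$ and $w^{(L)}=0$. There are at most $2^{(L-r)(m+1)}$ variables $Z(w^{(r)})-Z(w^{(r+1)})$, each of norm at most $a\sqrt{(m+1)2^r}$. Their maximum modulus has norm at most $Ca(m+1)\sqrt{2^r(L-r)}$. Now sum over $r<L$. ∎

Our second key idea is to drive the forward equations of all types by the threshold of the actual stochastic system. Put $V(t)=J(t)/N$. Let $T_0=t$, and let $T_1>T_2>\cdots$ be the points before $t$ of an independent unit-rate Poisson process. Write $\mathbb E'$ for expectation over these points alone, and define

$$\hat p_\theta(t)=\mathbb E'q_\theta\big(V(T_0),V(T_1),\dots\big).$$

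This process is stationary, takes values in $\mathcal C$, and satisfies $\frac{d}{dt}\hat p_\theta=\hat p_\theta Q_\theta^{V(t)}$. It is not a conditional law of the bandits, since $V$ depends on their states. Nevertheless, it nearly meets the resource constraint, with no stability assumption.

**Lemma 4.** $\|D_{\mu_n}(\hat p(t),V(t))-\beta_n\|_\psi\le Cn^{-1/2}$.

*Proof.* Let $\mathbf e_l(t)$ be the indicator row vector of $X_l(t)$, and let $P_l^j$ be the matrix of bandit $l$ under $\sigma_l^j$. Put

$$\xi_l(t)=\mathbf e_l(t)-\int_{-\infty}^te^{-(t-s)}\mathbf e_l(s)P_l^{J(s)}\,ds. \tag{9}$$

Take deterministic column vectors $f_l$, at most $M$ of them nonzero, with $\operatorname{osc}f_l\le a$. Let $Z=\sum_l\xi_l(t)f_l$. Integration by parts gives $Z=\int_{-\infty}^te^{-(t-s)}d\mathsf M(s)$, where $\mathsf M$ is the compensated jump martingale of $\sum_lf_l(X_l)$. Its jumps have size at most $a$ and total rate at most $M/2$.

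For $|x|a\le1$, the exponential supermartingale and the inequality $e^y-1-y\le y^2$ for $|y|\le1$ give

$$\log\mathbb Ee^{xZ}\le\frac M2\int_0^\infty(xae^{-u})^2du\le Ma^2x^2.$$

Each $\xi_l(t)$ is a difference of two distributions, so $|Z|\le Ma$. Hence $\log\mathbb Ee^{xZ}\le Ma^2x^2$ for $|x|a>1$ too, and

$$\Big\|\sum_l\xi_l(t)f_l\Big\|_\psi\le Ca\sqrt M. \tag{10}$$

For $w\in\{0,\dots,N\}^{m+1}$, put $f_l(w)=P_l^{w_m}\cdots P_l^{w_1}\sigma_l^{w_0}$. Then $f_l(0)=0$, and $\operatorname{osc}f_l(w)\le Ce^{-cm}$ by (1). Each step along the list changes the policy of just one bandit, so $f_l(w)\ne f_l(w')$ for at most $|w-w'|_1$ bandits. By (10) and Lemma 3,

$$Z_m(t):=\max_w\Big|\sum_l\xi_l(t)f_l(w)\Big|\quad\text{satisfies}\quad\|Z_m(t)\|_\psi\le C(m+1)e^{-cm}\sqrt n.$$

Equation (9) says that $\mathbf e_l(t)=\xi_l(t)+\mathbb E'[\mathbf e_l(T_1)P_l^{J(T_1)}]$. Iterating,

$$\mathbf e_l(t)=\hat p_l(t)+\sum_{m\ge0}\mathbb E'\big[\xi_l(T_m)P_l^{J(T_m)}\cdots P_l^{J(T_1)}\big],$$

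where $\hat p_l$ is the common value of $\hat p_\theta$ on the types obtained from bandit $l$. Multiply by $\sigma_l^{J(t)}$ and sum over $l$. The left side becomes $n\beta_n$, so

$$n\big|\beta_n-D_{\mu_n}(\hat p(t),V(t))\big|\le\sum_{m\ge0}\mathbb E'Z_m(T_m).$$

The $T_m$ are independent of the bandits, and Minkowski's inequality completes the proof. ∎

*Proof of Theorem 1.* Define $s_n$ as in (b) for both parts, and put $\mathcal E(t)=D_\mu(\hat p(t),V(t))-\beta$. Lemma 4 and the definition of $\Delta$ give $\|\mathcal E(t)\|_\psi\le Cs_n$. By (5) and Gronwall's inequality, and then by (6),

$$\|\hat p(t)-\Phi_t\hat p(0)\|\le2e^{Ct}\int_0^t|\mathcal E(s)|\,ds, \tag{11}$$

$$|V(0)-v^*|\le C\big(|\mathcal E(0)|+\|\hat p(0)-\pi\|\big). \tag{12}$$

All these statements remain true if $V$ is replaced by the constant $j^*/N$. In that case $\hat p=\pi^{j^*/N}$, and its demand under $\mu_n$ lies in $[\beta_n,\beta_n+A/n]$.

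(a) By Lemma 2, $s_n\to0$ and the laws of $\hat p(0)$ live on the fixed compact set $\mathcal C$. Let $\nu$ be a limit point of these laws. Stationarity and (11) give, for every $t$,

$$\int\|p-\pi\|\,d\nu(p)=\int\|\Phi_tp-\pi\|\,d\nu(p).$$

The right side tends to zero as $t\to\infty$, by bounded convergence. (This step is familiar from mean field theory; compare [2].) Thus $\hat p(0)\to\pi$ in probability, and $V(0)\to v^*$ in probability by (12). The same argument for the constant path gives $j^*/N\to v^*$. Hence $\mathbb E|J-j^*|=o(n)$, and Lemma 1 applies.

(b) By (11) and the half-life property,

$$\|\hat p(T)-\pi\|\le\tfrac12\|\hat p(0)-\pi\|+C\int_0^T|\mathcal E(s)|\,ds.$$

The two distances are bounded random variables with the same law, so their $\psi$-norm is at most $Cs_n$. By (12), applied to both paths,

$$\|V(0)-v^*\|_\psi\le Cs_n,\qquad|j^*/N-v^*|\le Cs_n. \tag{13}$$

Therefore $\|J-j^*\|_\psi\le Cns_n$, and Lemma 1 gives (7). ∎

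A bounded loss also arises under random sampling. Suppose that the bandits are drawn independently from a fixed law. Let $H$ be the average of the distribution functions of a bandit's $\kappa$ indices, and assume that $H$ is continuous. The ranks $\rho(i,a)=1-H(I(i,a))$ then give a random type whose law $\mu$ belongs to $\mathcal M$.

**Corollary 2.** *Suppose that this $\mu$ is exponentially attracting at $\beta$, and that $H$ has a density bounded away from zero near a point $W_\infty$ with $1-H(W_\infty)=v^*$. If $n\beta_n=\lfloor n\beta\rfloor$, then the expectation of $R_{rel}-R_{ind}$ over the sample is bounded in $n$.*

*Proof.* Put $\rho_j=1-H(I_j)$ and $\delta=\max_j|\rho_j-j/N|$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to each of the $\kappa$ ranks, gives $\mathbb E\delta^2\le C/n$. Let $\tilde\mu_n$ be the empirical measure of the sampled types, with ranks $\rho_j$.

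By telescoping, $q_\theta(\mathbf w)\sigma_\theta^{w_0}=\sum_{m\ge0}\chi_\theta^m(\mathbf w)$. Here $|\chi^m_\theta|\le Ce^{-cm}$, and $\chi^m_\theta$ depends on $\mathbf w$ only through the policies at $w_0,\dots,w_m$. At any one level, replacing $\rho_j$ by $(j-U)/N$ changes the policies of at most $2N\delta+3$ bandits. Summing over $m$ gives $\Delta(\mu_n,\tilde\mu_n)\le C(\delta+1/n)$.

By symmetrization [14, Lemma 2.3.1], the $L^2$ norm of $\sup_{\mathbf w}|\int\chi^m\,d(\tilde\mu_n-\mu)|$ is at most twice that of $\sup_{\mathbf w}|n^{-1}\sum_l\pm\chi^m_{\theta_l}|$, with independent fair signs. Given the sample, each level selects an initial segment of the list. Hoeffding's inequality and Lemma 3 therefore bound this norm by $C(m+1)e^{-cm}n^{-1/2}$. Summing over $m$, we obtain $\mathbb Es_n^2\le C/n$.

The density assumption gives $\min(1,|I_j-W_\infty|)\le C|\rho_j-v^*|$. With (13), this yields $\omega_j\le C(\delta+s_n+|j-j^*|/n)$. The right side of (7) is then at most $Cns_n(\delta+s_n)$, which has bounded expectation. ∎

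**Remark 1.** No policy can improve on the orders in Corollary 1(i) and (ii) relative to $R_{rel}$. Take $k=2$, $A=1$, all rates $1/2$ and $\beta_n=1/4$. Let the only nonzero rewards be $g_l(2,1)\in[1,2]$. This population is covered by Theorem 3 below. The heuristic is optimal, since actions do not affect the dynamics, and $j^*=n/2$.

By the central limit theorem, each unit with $|j-j^*|\le\sqrt n$ contributes $|I_j-W^*|$ to (8) with probability bounded below. So $R_{rel}-R_{opt}\ge c$ when $g_l(2,1)=2-l/n$. Likewise $R_{rel}-R_{opt}\ge c\sqrt n$ when half of these rewards equal $1$ and half equal $2$.

## 4. Optimality in any dimension

We now verify the hypotheses of Theorem 1 for two classes, with no restriction on $k$ or $A$. Both proofs examine the threshold at its largest excursion, in the manner of Razumikhin's method for delay equations [6].

Take a solution of (4) and an equilibrium $\pi=\pi^{v^*}$. Running the flow for a fixed time changes distances by at most a constant factor. We may thus restart the clock at time one, so that $p(t)\ge p_0$ and, by (6), $v(t)$ is continuous. Put

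$$x(t)=\|p(t)-\pi\|,\qquad y(t)=|v(t)-v^*|,\qquad\Gamma(t)=\int_0^te^{-\gamma(t-s)}\big(y(s)-y(t)\big)^+ds.$$

For any level $w$, variation of constants gives

$$p_\theta(t)-\pi_\theta^w=(p_\theta(0)-\pi_\theta^w)e^{tQ_\theta^w}+\int_0^tp_\theta(s)\big(Q_\theta^{v(s)}-Q_\theta^w\big)e^{(t-s)Q_\theta^w}ds. \tag{14}$$

Taking $w=v^*$, and using (3) and (6),

$$x(t)\le Ce^{-\gamma t}x(0)+C\int_0^te^{-\gamma(t-s)}y(s)\,ds,\qquad y(t)\le Cx(t)\le Ce^{Ct}x(0). \tag{15}$$

Fix $0<\alpha\le\gamma/2$ and a horizon $t_1$. Let $Y$ be the maximum of $e^{\alpha t}y(t)$ on $[0,t_1]$, attained at $\tau$. For $s\le\tau$ we have $y(s)\le e^{\alpha(\tau-s)}y(\tau)$. Hence, with $C$ independent of $\alpha$ and $t_1$,

$$x(t)\le C(x(0)+Y)e^{-\alpha t}\quad(t\le t_1),\qquad e^{\alpha\tau}\Gamma(\tau)\le C\alpha Y. \tag{16}$$

To prove exponential attraction, it is therefore enough to find $\alpha$ for which $Y\le Cx(0)$ for every $t_1$.

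Our first class is built around the model of [7]. Fix a reference bandit with units $(i_1,a_1),\dots,(i_\kappa,a_\kappa)$ in index order. Let $\sigma_m$ be the policy formed from the first $m$ units, and let $f_m$ be row $i_m$ of $Q_{\sigma_m}-Q_{\sigma_{m-1}}$. The fluid equation of [7], on the simplex, is

$$\dot z=\Psi(z):=zQ_{\sigma_{m-1}}+(\beta-z\sigma_{m-1})f_m\quad\text{when }z\sigma_{m-1}\le\beta\le z\sigma_m. \tag{17}$$

Call a population *$\eta$-close* if all its rates are within $\eta$ of the reference rates, and its list consists of the $n$ units $(\cdot,i_1,a_1)$, then the $n$ units $(\cdot,i_2,a_2)$, and so on. The order within each block is unrestricted. The condition on the list holds when the reference indices are distinct and each bandit's indices are near them. For identical bandits it is the tie-breaking rule underlying (17).

**Theorem 2.** *Suppose that every solution of (17) converges to $z^0$.*

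*(a) For identical bandits, every limit point of $\mu_n$ is attracting at $\beta$. Hence $R_{rel}-R_{ind}=o(n)$ when $\beta_n\to\beta$.*

*(b) Suppose also that $z^0$ is non-degenerate, meaning that $z^0\sigma_m\ne\beta$ for every $m$. There are $\eta>0$ and $T$, independent of $n$, such that for every $\eta$-close population $\mu_n$ is exponentially attracting at $\beta$ with half-life $T$. Corollary 1 then applies whenever $|\beta_n-\beta|\le n^{-1/2}$.*

*Proof.* Let $\mu$ be the measure of an $\eta$-close population, or a weak limit of such measures. Then $\rho(i_m,a_m)$ is uniform on $[(m-1)/\kappa,m/\kappa]$. Put $z(t)=\int p_\theta(t)d\mu$, $\bar z=\int\pi_\theta d\mu$ and $\zeta(t)=|z(t)-\bar z|_1$. Note that $D_\mu(p,m/\kappa)=z\sigma_m$.

Integrating (4) over types gives $\dot z=\Psi(z)+\varphi(t)$, where $\varphi$ collects the differences from the reference rates. Let $\bar\varphi$ be its value at $\pi$. By (3) and (15),

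$$|\varphi(t)|_1\le C\eta,\qquad|\varphi(t)-\bar\varphi|_1\le C\eta\,x(t). \tag{18}$$

We claim that

$$y(t)\le C\Big(e^{-\gamma t}x(0)+\zeta(t)+\int_0^te^{-\gamma(t-s)}\zeta(s)\,ds+\Gamma(t)\Big). \tag{19}$$

Suppose that $v(t)>v^*$, and choose $m$ with $(m-1)/\kappa\le v^*<m/\kappa$. Then $\bar z\sigma_{m-1}\le\beta\le\bar z\sigma_m$. Since $p(s)\ge p_0$, the distance of $v(s)$ from $[(m-1)/\kappa,m/\kappa]$ is at most $C\zeta(s)$.

Write $\rho=\rho(i_m,a_m)$ and $w=\min(v(t),m/\kappa)$. The resource constraint gives

$$(z(t)\sigma_m-\beta)^+=\int_{\rho>w}p_\theta(t)(i_m)\,d\mu,\qquad\bar z\sigma_m-\beta=\int_{\rho>v^*}\pi_\theta(i_m)\,d\mu.$$

Subtracting,

$$\kappa p_0(w-v^*)\le A\zeta(t)+\int_{\rho>w}|p_\theta(t)-\pi_\theta|_1\,d\mu.$$

Almost every type with $\rho>w$ uses $\sigma_{m-1}$ at level $v^*$. Those among them which use another policy at level $v(s)$ have measure at most

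$$\kappa\big(v(s)-v(t)\big)^++\kappa\big((m-1)/\kappa-v(s)\big)^+\le\kappa\big(y(s)-y(t)\big)^++C\zeta(s).$$

Applying (14) at level $v^*$ to the types with $\rho>w$ proves (19). When $v(t)<v^*$, choose $m$ with $(m-1)/\kappa<v^*\le m/\kappa$ and put $w=\max(v(t),(m-1)/\kappa)$. The same argument then applies to the identity $(\beta-z(t)\sigma_{m-1})^+=\int_{\rho\le w}p_\theta(t)(i_m)d\mu$.

(a) Here $\eta=0$, so $\bar z=z^0$ and $\zeta(t)\to0$. Along times $t\to\infty$ at which $y(t)$ tends to its upper limit, $\Gamma(t)\to0$. So (19) gives $y(t)\to0$, and (15) gives $x(t)\to0$. Now apply Theorem 1(a) along subsequences.

(b) The field $\Psi$ is Lipschitz, and it is affine near $z^0$, with linear part $M$ on the vectors of sum zero. A trajectory converging to $z^0$ eventually lies in the stable affine subspace through $z^0$. The flow maps have Lipschitz inverses, so if that subspace were proper, only a null set of initial points could converge. Hence all eigenvalues of $M$ have negative real part. By compactness, the flow of (17) halves all distances to $z^0$ in some fixed time.

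Gronwall's inequality on successive intervals of that length, with (18), gives $|z(t)-z^0|_1\le C(e^{-ct}+\eta)$ and $|\bar z-z^0|_1\le C\eta$. For small $\eta$, both points lie in the affine region after a fixed time, at which we restart the clock. From then on,

$$\frac d{dt}(z-\bar z)=(z-\bar z)M+\varphi-\bar\varphi.$$

For small $\alpha$, (16) and (18) give $\zeta(t)\le C(x(0)+\eta Y)e^{-\alpha t}$ on $[0,t_1]$. At $t=\tau$, (19) now yields $Y\le Cx(0)+C(\eta+\alpha)Y$. Taking $\eta$ and $\alpha$ small completes the proof. ∎

Our second class requires no assumption on a fluid equation, and its bandits need not be close to one another.

**Definition 3.** Bandit $l$ has the *substitution property* if, for every policy $\sigma=\sigma_l^j$, every $t\ge0$ and every state $i$, the vector $u=e^{tQ_\sigma}\sigma$ makes

$$\sum_{i'\ne i}\lambda^l_{ii'}(a)\big(u(i')-u(i)\big)$$

nonincreasing in $a$.

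In words, extra resource now does not raise the expected later demand at a fixed charge. The property holds for a birth–death bandit whose policies $\sigma_l^j$ are nondecreasing in the state, if its upward rates are nonincreasing in $a$ and its downward rates are nondecreasing in $a$. Indeed, birth–death chains are stochastically monotone, so $u$ is nondecreasing.

We shall also ask that each unit raise long-run resource use by a definite amount. This is a uniform form of the positivity of marginal work used by Niño-Mora [12].

**Theorem 3.** *Suppose that every bandit has the substitution property and that $b_j\ge b>0$ for all $j$. Then $\mu_n$ is exponentially attracting at every $\beta$, with a half-life depending only on $b$ and the standing constants. Consequently (7) holds with $s_n=n^{-1/2}$, and Corollary 1 applies.*

*Proof.* For $\mu=\mu_n$, the function $B$ is piecewise linear with slopes $\kappa b_j$. Suppose that $w=v(t)>v^*$. Then

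$$\kappa b\,y(t)\le B(w)-\beta=\int\big(\pi_\theta^w-p_\theta(t)\big)\sigma_\theta^w\,d\mu.$$

Insert (14). By the substitution property, times $s$ with $v(s)\le w$ make a nonpositive contribution to the right side. By (3), the other times contribute at most $C\Gamma(t)$. Also $\|p(0)-\pi^w\|\le x(0)+2\kappa y(t)$. The case $v(t)<v^*$ is symmetric, so in all cases

$$y(t)\le Ce^{-\gamma t}\big(x(0)+y(t)\big)+C\Gamma(t).$$

Choose $t_0$ with $Ce^{-\gamma t_0}\le1/4$. If $\tau\le t_0$, then $Y\le Cx(0)$ by (15). Otherwise (16) gives $Y\le Cx(0)+Y/4+C\alpha Y$, and again $Y\le Cx(0)$ for small $\alpha$. ∎

Theorem 2 makes it useful to know when (17) has a global attractor. For three states, the planar argument of [7, 17] is valid under additional hypotheses.

**Proposition 1.** *Let $k=3$. Suppose that $d(\sigma_m)$ is strictly increasing in $m$ and that every rate $\lambda_{ii'}(a)$ is concave in $a$. Then (17) has a global attractor.*

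*Proof.* An equilibrium in region $m$ is a mixture of the stationary distributions of $\sigma_{m-1}$ and $\sigma_m$, and $\beta$ is the same mixture of their resource rates. So the equilibrium is unique.

Let $\tilde\lambda_{i'}$ be the affine function agreeing with $\lambda_{i_mi'}$ at $a_m-1$ and $a_m$. With $\sigma=\sigma_{m-1}$, the divergence of $\Psi$ in region $m$ is

$$\operatorname{tr}Q_\sigma-f_m\sigma=-\sum_{i\ne i_m}\sum_{i'\ne i}\lambda_{ii'}(\sigma(i))-\sum_{i'\ne i_m}\tilde\lambda_{i'}(\sigma(i')). \tag{20}$$

Concavity gives $\tilde\lambda_{i'}\ge\lambda_{i_mi'}\ge0$ at every action. So (20) is negative, and the flow strictly decreases area. There is then no periodic orbit or homoclinic loop, since either would enclose an invariant region. The Poincaré–Bendixson theorem completes the proof. ∎

Concavity is automatic when $A=1$. The proof of Lemma 1 in [7] gives all bandits in a state the same action, and so omits the term $f_m\sigma$ in (20). Example 2 shows that this term matters.

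### 4.1. Two worked examples

The time unit plays no role here, so we do not normalize the rates.

**Example 1.** We consider a finite-buffer relative of the service allocation model in [5]. Each bandit is a queue on $\{0,\dots,K\}$ with arrival rate $\nu$, service rate $S(a)$ and cost $L$ per lost customer. The reward rate is $-\nu L$ in state $K$ and zero elsewhere. The increments $S'(a)=S(a)-S(a-1)$ are nonincreasing. The numbers $\nu$, $L$, $S(0)$ and $S'(a)$ may vary arbitrarily between queues, within a fixed compact subset of $(0,\infty)$.

For $W>0$, write the bias differences as $h(i-1)-h(i)=Wy_i$, and put $F(y)=\max_a\{S(a)y-a\}$. The optimality equation gives gain $-\nu Wy_1$ and

$$y_{i+1}=y_1+F(y_i)/\nu\quad(1\le i\le K),\qquad y_{K+1}=L/W.$$

The function $F$ is continuous and strictly increasing, with $F(0)=0$. So each $y_i$ increases continuously from $0$ to $\infty$ with $y_1$. The equations therefore have a unique positive solution, and each $y_i$ is strictly decreasing in $W$. By induction, $y_1<\dots<y_{K+1}$.

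For $i\ge1$, let $I(i,a)$ be the charge at which $S'(a)y_i=1$, and put $I(0,a)=0$. For $W\le0$, maximal resource is optimal. Hence the queue is indexable with these indices. They increase strictly with $i$, so the substitution property holds.

A unit in state $0$ has $b_j\ge p_0$. For any other unit, $I_jb_j$ is $\nu L$ times the resulting fall in the stationary probability of state $K$. That fall is positive by the product formula for birth–death chains, and it is bounded below by compactness. Also $I(i,a)<LS'(a)$, because $y_i<L/W$. So $b_j\ge b>0$.

Theorem 3 now shows that the heuristic loses at most $C\sqrt n$ in *every* such population.

For an instance of bounded loss, take common rates, $L_l=1+l/n$ and $\beta_n\to\beta$. Indices are proportional to $L$, so they form $\kappa$ arithmetic progressions with steps $O(1/n)$. Thus $I_j-I_{j+1}\le C/n$, unless each progression lies wholly among or wholly after the first $j$ units. At such an exceptional position, all queues share one policy $\sigma$, and $B(j/N)=d(\sigma)$.

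If $\beta$ is not one of the finitely many numbers $d(\sigma)$, the exceptional positions are at distance at least $cn$ from $j^*$ for large $n$. Corollary 1(ii) then gives $R_{opt}-R_{ind}=O(1)$.

**Example 2.** Take identical bandits with $k=3$ and $A=2$, moving round the cycle $1\to2\to3\to1$. Every rate on the cycle equals $1$, except that $\lambda_{12}(0)=5$. Table 1 gives the rewards and the indices.

| State $i$ | $g(i,0)$ | $g(i,1)$ | $g(i,2)$ | $I(i,1)$ | $I(i,2)$ |
|---|---|---|---|---|---|
| 1 | 0 | 8 | 11 | 4 | 3 |
| 2 | 0 | 10 | 19 | 10 | 9 |
| 3 | 0 | 2 | 3 | 2 | 1 |

TABLE 1: Rewards and indices in Example 2.

To check indexability, note that only the first unit in state 1 affects the dynamics. All other choices are settled by comparing reward increments with $W$. Let $G_i(W)$ be the maximum of $g(i,a)-Wa$, restricted to $a\ge1$ when $i=1$. The best gain is $(G_1+G_2+G_3)/3$ if state 1 receives resource, and $5(G_2+G_3)/11$ if it does not.

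The first is larger exactly when $11G_1-4(G_2+G_3)>0$. This function has slope at most $-3$ for $W>3$ and at most $-6$ for $W<3$, and it vanishes at $W=4$. So the bandit is indexable, in the sense of [7] as well, with the indices shown.

Let $\beta_n=\beta=19/20$, with $n$ a multiple of $20$. The policies $(0,2,0)$ and $(1,2,0)$ have resource rates $10/11$ and $1$, so $W^*=4$. For state proportions $z$, put

$$\delta(z)=(2z_2-\beta)^++(\beta-2z_2-z_1)^+.$$

By Table 1, each unit withheld from state 2 adds at least $1$ to the sum in (8). So does each second unit in state 1, and each unit in state 3. Hence $R_{rel}-R_{ind}\ge n\,\mathbb E\delta(z)$.

The function $\delta$ vanishes near the equilibrium $(1/5,2/5,2/5)$. In the coordinates $x_1=z_2-2/5$ and $x_2=z_3-2/5$, the drift is

$$\dot x_1=2x_1-5x_2+O(\delta(z)),\qquad\dot x_2=x_1-x_2.$$

The linear part has eigenvalues $(1\pm\mathrm i\sqrt{11})/2$. The equilibrium is repelling, and so it is not a global attractor.

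To see that reward is lost, put $\Lambda=x_1^2-3x_1x_2+5x_2^2$. This form is positive definite, and its derivative along the linear part is $\Lambda$ itself. Let $\mathcal L$ be the generator of the $n$-bandit process. The total jump rate lies in $[n,5n]$, and $\Lambda$ is at least $n^{-2}$ on each jump vector. Therefore

$$\mathcal L\Lambda\ge\Lambda+n^{-1}-C\delta\sqrt\Lambda.$$

A jump changes $\Lambda$ by at most $C(\sqrt\Lambda/n+n^{-2})$. For a large constant $K$, this is at most half of $\Lambda+K/n$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$\mathcal L\log(\Lambda+K/n)\ge\frac{(1-C/K)(\Lambda+n^{-1})-C\delta\sqrt\Lambda}{\Lambda+K/n}\ge\frac1{2K}-C\delta.$$

The last step uses that $\Lambda$ is bounded away from zero wherever $\delta>0$. The left side has stationary mean zero, so $\mathbb E\delta\ge c$ and $R_{rel}-R_{ind}\ge cn$.

Theorem 1 of [7] states that $R_{rel}-R_{opt}=o(n)$ for identical bandits which are irreducible under every policy. It follows that $R_{opt}-R_{ind}\ge cn$ for large $n$. Both conclusions of Theorem 4 of [7] therefore fail for this bandit.

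## 5. Conclusion

The asymptotic optimality of the greedy index heuristic does not depend on the bandits belonging to finitely many types. For uniformly irreducible indexable bandits, a global attractor for the limiting equation (4) is enough. If a population's own equation is exponentially attracting, uniformly in $n$, the heuristic stops within about $\sqrt n$ places of the critical position in the list. Its loss is then controlled by the spread of the indices in that window.

Our stability conditions are sufficient, and we have not shown them to be necessary. Example 2 shows that some condition beyond indexability is needed with only three states and three actions. Our constants depend on the number of states, so the infinite-buffer queues of [5] are not covered. For a complementary treatment of heterogeneous mean field models over finite horizons, see [1].
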